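# ON THE OPTIMAL CONVERGENCE RATE OF OPTIMIZATION PROBLEMS WITH KERNEL DENSITY ESTIMATED PROBABILISTIC CONSTRAINTS UNDER A RADEMACHER TYPE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimization problems in a separable Banach space in which a joint probabilistic constraint is replaced by a kernel density estimate (KDE) built from $N$ samples. Schuster studied their convergence under the hypothesis that the KDE converges uniformly, and asked for the speed of convergence. We assume that the constraint functions have Rademacher averages of order $N^{-1/q}$, that their distribution functions are smooth of order $\beta\ge1$, and that the optimal value is calm in the probability level. The first assumption covers affine constraints with bounded coefficients on a bounded set if the dual space has type $q/(q-1)$. We prove three theorems: (1) For a kernel of suitable order, the estimated probabilities converge uniformly in the decision, with a bound containing neither a dimension nor a logarithm; (2) With bandwidth $N^{-1/(q\beta+1)}$, the optimality gap and the constraint violation are almost surely $O(N^{-\beta/(q\beta+1)})$; (3) In every infinite-dimensional separable space whose dual has best type $q/(q-1)$, no method has a better worst-case rate, and the unsmoothed sample average approximation attains only $N^{-1/(q+1)}$.

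**Keywords.** Chance constraints; Kernel density estimation; Minimax rates; Rademacher type; Stochastic optimization.

**2020 Mathematics Subject Classification.** 90C15, 62G07, 62C20, 46B09.

## 1. Introduction and Motivation

A probabilistic constraint requires a system of random inequalities to hold with a prescribed probability; see [1]. This probability is rarely available in closed form. The sample average approximation (SAA) replaces it by a relative frequency, which is discontinuous in the decision. A kernel density estimator gives a continuous substitute, which has been used in process engineering [2] and on flow networks [3].

Schuster [4] studied the KDE approach for decisions in a Banach space. His results are qualitative. They concern the limits of approximate solutions when the KDE is assumed to converge uniformly, and the existence of such limits. He left open how fast the approximated problems converge and how the kernel and the bandwidth should be chosen.

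In finite dimensions, consistency of the SAA was shown in [5], and dimension-dependent sample size bounds were given in [6]. Smoothed counterparts were obtained in [7], and quantitative stability for random right-hand sides in [8]. The closest dimension-free estimates come from learning theory. For constraint functions with Rademacher averages of order $N^{-1/q}$, the contraction argument of Koltchinskii and Panchenko [9] bounds the stochastic error at bandwidth $h$ by $N^{-1/q}/h$. Combined with a bias $h^\beta$, this gives the rate $N^{-\beta/(q\beta+q)}$. Their faster rates need stronger entropy conditions. For half-spaces in Hilbert space, the margin bounds of [10, 11] also exploit small variances, at the price of logarithmic factors. For the link between Banach space type and the complexity of linear function classes, see [12].

In this paper, we show that the stochastic error is at most of order $(Nh)^{-1/q}$ if the constraint values do not concentrate at zero. Under smoothness and calmness assumptions, this yields the rate $N^{-\beta/(q\beta+1)}$ for the optimality gap and the constraint violation. We also prove a matching worst-case lower bound for all methods. Thus the uniform convergence assumed in [4] is replaced by a proved estimate, and the question on speed and bandwidth is answered for this class of problems. We are not aware of earlier minimax results of this kind for probabilistic constraints in Banach spaces.

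In a Hilbert space with $\beta=2$, the Gaussian kernel attains $N^{-2/5}$, whereas the worst-case rate of the SAA is $N^{-1/3}$. The idea that smoothing an indicator can improve a rate is known from Horowitz [13]. The same two exponents occur there, but for the location of a maximizer in a fixed finite dimension.

Section 2 introduces the two optimization problems. Section 3 contains the assumptions and the three theorems. We prove the auxiliary lemmas in Section 4.1 and the theorems in Section 4.2.

## 2. Mathematical Modelling

**2.1. Optimization with probabilistic constraints.** Let $\mathscr V$ be a separable real Banach space, let $\mathscr X\subseteq\mathscr V$ be nonempty and closed, and let $f:\mathscr X\to\mathbb R$ be continuous. Let $g:\mathscr X\times\mathbb R^d\to\mathbb R^m$ be continuous in its first argument and Borel measurable in its second. For a random vector $\xi$ in $\mathbb R^d$, put

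$$F_x(z):=\mathbb P\big(g(x,\xi)\le z\big),\qquad \varphi(x):=F_x(0),$$

with componentwise inequalities. For $\alpha\in(0,1)$, the exact problem is

$$\min_{x\in\mathscr X} f(x)\quad\text{s.t.}\quad\varphi(x)\ge\alpha. \tag{$\mathrm P_\infty$}$$

Write $v(a):=\inf\{f(x):x\in\mathscr X,\ \varphi(x)\ge a\}$. We measure the quality of a decision by its optimality gap plus its constraint violation,

$$\operatorname{err}(x):=\big(f(x)-v(\alpha)\big)_++\big(\alpha-\varphi(x)\big)_+ .$$

**2.2. Kernel density estimation.** Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, and let $K\in L^1(\mathbb R^m)$ have integral one. Integrating the KDE of $g(x,\xi)$ with bandwidth matrix $h^2I$ over $(-\infty,0]^m$ gives

$$\varphi_{N,h}(x)=\frac1N\sum_{i=1}^N\Psi\Big(\frac{g(x,\xi_i)}h\Big),\qquad \Psi(y):=\int_{\{u\le-y\}}K(u)\,du .$$

For $h=0$, let $\varphi_{N,0}(x)$ be the fraction of indices $i\le N$ with $g(x,\xi_i)\le0$. This is the SAA. The approximated problem is

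$$\min_{x\in\mathscr X} f(x)\quad\text{s.t.}\quad\varphi_{N,h}(x)\ge\alpha, \tag{$\mathrm P_{N,h}$}$$

and $v_{N,h}$ denotes its infimum. A point $x\in\mathscr X$ is a *$\delta$-solution* if $\varphi_{N,h}(x)\ge\alpha-\delta$ and $f(x)\le v_{N,h}+\delta$. Exact solutions are $\delta$-solutions. Finally, let

$$\Delta_{N,h}:=\sup_{x\in\mathscr X}|\varphi_{N,h}(x)-\varphi(x)| .$$

## 3. Main Results

Throughout, $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs, independent of the sample. We write $|z|$ for the $\ell_1$-norm on $\mathbb R^m$, and $p$ and $q$ are conjugate exponents. We use the following assumptions.

**(A1)** There are $q\in[2,\infty)$ and $\tau>0$ such that, for all $j\le m$, $n\in\mathbb N$ and $z_1,\dots,z_n\in\mathbb R^d$,

$$\mathbb E\sup_{x\in\mathscr X}\frac1n\sum_{i=1}^n\varepsilon_i\,g_j(x,z_i)\le\tau n^{-1/q}.$$

**(A2)** There are $\beta\ge1$, $L\ge1$ and polynomials $Q_x$ of degree less than $\beta$ such that, for all $x\in\mathscr X$, $j\le m$, $r>0$ and $z\in\mathbb R^m$,

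$$\mathbb P\big(|g_j(x,\xi)|\le r\big)\le Lr,\qquad |F_x(z)-Q_x(z)|\le L|z|^\beta .$$

**(A3)** We have $\int|u|^\beta|K(u)|\,du<\infty$, and $\int u^\nu K(u)\,du=0$ for all multi-indices with $0<|\nu|<\beta$. Each one-dimensional marginal of $|K|$ is bounded at $s\in\mathbb R$ by $C_K(1+|s|)^{-2}$.

**(A4)** The value $v(\alpha)$ is finite, and $|v(\alpha+s)-v(\alpha)|\le L|s|$ for $|s|\le1/L$.

A Banach space has *type* $p\in[1,2]$ if $\mathbb E\|\sum_i\varepsilon_ia_i\|\le T_p(\sum_i\|a_i\|^p)^{1/p}$ for some $T_p$ and all finite families $(a_i)$. Hence (A1) holds if $\mathscr V^*$ has type $p>1$, $\mathscr X$ is bounded, and

$$g_j(x,z)=\langle a_j(z),x\rangle+b_j(z),\qquad \sup_z\|a_j(z)\|<\infty. \tag{3.1}$$

By (T2) below, it then also holds for Lipschitz functions of finitely many such expressions. No compactness is required.

Assumption (A2) holds if the $F_x$ have uniformly bounded Hölder norms of order $\beta$, where order one means Lipschitz. It asks for no differentiability in $x$. The Gaussian kernel satisfies (A3) for $\beta\le2$, while larger $\beta$ requires a signed kernel. The calmness condition (A4) holds for some $L$ whenever $v$ is differentiable at $\alpha$. Since $v$ is monotone, this covers almost every level in an interval on which $v$ is finite.

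Under (A2), $\varphi$ is continuous, so $\Delta_{N,h}$ is measurable for $h>0$. For $h=0$ we use outer expectations. In Theorems 3.1 and 3.2 and in their proofs, $C$ denotes constants that depend only on $q,\tau,\beta,L,m$ and $K$.

**Theorem 3.1.** *Assume (A1)–(A3). Then, for all $N\ge1$ and $0\le h\le1$,*

$$\mathbb E\,\Delta_{N,h}\le C\Big(h^\beta+\min\big\{(Nh)^{-1/q},\,N^{-1/(q+1)}\big\}\Big).$$

*For $h>0$ and $u>0$, we have $\Delta_{N,h}\le\mathbb E\Delta_{N,h}+\|K\|_{L^1}\sqrt{2u/N}$ with probability at least $1-e^{-u}$.*

**Theorem 3.2.** *Assume (A1)–(A4), and put*

$$h_N:=N^{-1/(q\beta+1)},\qquad\delta_N:=N^{-\beta/(q\beta+1)}.$$

*(i) Almost surely, for all large $N$, the value $v_{N,h_N}$ is finite and every $\delta_N$-solution $x_N$ of $(\mathrm P_{N,h_N})$ satisfies*

$$|v_{N,h_N}-v(\alpha)|+|f(x_N)-v(\alpha)|+\big(\alpha-\varphi(x_N)\big)_+\le C\delta_N .$$

*Every cluster point of such a sequence $(x_N)$ solves $(\mathrm P_\infty)$.*

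*(ii) Suppose that $\mathscr V$ is reflexive, $\mathscr X$ is bounded and convex, and $f$ and all $g_j(\cdot,z)$ are convex. Then, almost surely, $(x_N)$ has weakly convergent subsequences and all their limits solve $(\mathrm P_\infty)$. If, moreover, $f$ is uniformly convex and the solution $x^*$ is unique, then $\|x_N-x^*\|\to0$.*

*(iii) Suppose that $f$ is bounded. Then there is a measurable choice of $x_N\in\mathscr X$ that is a $\delta_N$-solution whenever $(\mathrm P_{N,h_N})$ is feasible. Every such choice satisfies $\mathbb E\operatorname{err}(x_N)\le C(1+\sup f-\inf f)\,\delta_N$.*

Let $q_{\mathscr V}\in[2,\infty]$ be the exponent conjugate to the supremum of the types of $\mathscr V^*$.

**Theorem 3.3.** *Let $\mathscr V$ be an infinite-dimensional separable Banach space, and let $q=q_{\mathscr V}$, $\alpha\in(0,1)$ and $\beta\ge1$. There are a closed bounded convex set $\mathscr X$, an objective $f\in\mathscr V^*$, a constraint $g$ of the form (3.1) with $m=1$ and $d=2$, and constants $L\ge1$, $c>0$ with the following properties. Let $\mathscr P$ be the set of absolutely continuous laws of $\xi$ that satisfy (A2) and (A4).*

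*(i) For every $N$ and every measurable rule $\hat x=\hat x(\xi_1,\dots,\xi_N)\in\mathscr X$,*

$$\sup_{P\in\mathscr P}\mathbb E_P\operatorname{err}(\hat x)\ge cN^{-\beta/(q\beta+1)} .$$

*For $q=\infty$, the right-hand side is read as $c$.*

*(ii) Let $q<\infty$. There are $P_N\in\mathscr P$ such that the following holds for $N$ samples from $P_N$ with probability tending to one. The SAA problem $(\mathrm P_{N,0})$ is feasible, and each of its $cN^{-1/(q+1)}$-solutions $x$ satisfies $\varphi(x)\le\alpha-cN^{-1/(q+1)}$.*

The first theorem gives uniform convergence of the estimated probabilities for every bandwidth sequence tending to zero. The second transfers the estimate to the solutions. Its assertions on cluster points follow by standard arguments (cf. [5]), and the new part is the rate.

The third theorem shows that this rate is optimal up to a constant factor if $q_{\mathscr V}<\infty$ and the best type of $\mathscr V^*$ is attained. If the best type is not attained, Theorem 3.2 applies with every $q>q_{\mathscr V}$, so the exponent is still sharp. For the problems of Theorem 3.3, we obtain the following worst-case orders of the error.

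| Decision space | Best possible rule | SAA |
|---|---|---|
| Hilbert space, or $L^r(0,1)$ with $1<r\le2$ | $N^{-\beta/(2\beta+1)}$, attained by the KDE | $N^{-1/3}$ |
| $L^r(0,1)$ with $2<r<\infty$ | $N^{-\beta/(r\beta+1)}$, attained by the KDE | $N^{-1/(r+1)}$ |
| $L^1(0,1)$ or $C[0,1]$ | does not tend to zero | does not tend to zero |

Individual problems, for instance finite-dimensional ones, may converge faster.

**Remark 3.1.** A condition such as (A4) cannot be omitted, and one must also be added to [4, Theorem 3.2]. Take $\mathscr X=\{0\}\cup[1,\infty)$, $f(x)=x$ and $g(x,\xi)=\xi-1-x$, where $\xi$ has the standard normal distribution function $\Phi$. For $\alpha=\Phi(1)$, the solution is $0$. With the Gaussian kernel and $h=N^{-1/5}$, the KDE converges uniformly almost surely, but

$$\mathbb E\varphi_{N,h}(0)=\Phi\big((1+h^2)^{-1/2}\big)\le\alpha-cN^{-2/5}.$$

By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $\varphi_{N,h}(0)<\alpha<\varphi_{N,h}(1)$ for large $N$. Hence the approximate solutions converge to $1$. The same happens for $\mathscr X=\{0,1\}$, where (A1)–(A3) hold with $q=\beta=2$.

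## 4. Proof of the Main Results

Write $[N]=\{1,\dots,N\}$. For bounded nonempty $T\subseteq\mathbb R^n$, put $\mathcal R(T):=\mathbb E\sup_{t\in T}\sum_i\varepsilon_it_i$. Centering at any $t^0\in T$ and using the symmetry of the signs gives

$$\mathbb E\sup_{t\in T}\Big|\sum_i\varepsilon_it_i\Big|\le2\mathcal R(T)+\|t^0\|_2 . \tag{4.1}$$

We use four known results. Suprema of continuous functions over $\mathscr X$ may be restricted to a countable dense subset.

**(T1)** *Symmetrization* [14]. For a countable, uniformly bounded family of measurable functions $\psi$,

$$\mathbb E\sup_\psi\Big|\sum_i\big(\psi(\xi_i)-\mathbb E\psi(\xi)\big)\Big|\le2\,\mathbb E\sup_\psi\Big|\sum_i\varepsilon_i\psi(\xi_i)\Big|.$$

**(T2)** *Contraction* [14, 15]. Applying a $\lambda$-Lipschitz function to every coordinate multiplies $\mathcal R(T)$ by at most $\lambda$. Moreover, let $x,x'$ range over a countable set, and suppose that $|\psi_i(x)-\psi_i(x')|\le\sum_{j\le m}|\phi_{ij}(x)-\phi_{ij}(x')|$. Then Maurer's inequality gives

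$$\mathbb E\sup_x\sum_i\varepsilon_i\psi_i(x)\le\sqrt{2m}\,\sum_{j\le m}\mathbb E\sup_x\sum_i\varepsilon_i\phi_{ij}(x).$$

**(T3)** *Bounded differences* [14]. Let $Z$ be a function of at most $n$ independent variables that changes by at most $b$ when one variable is changed. Then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2nb^2/8}$ for all $\lambda$. Consequently, $M$ such functions satisfy $\mathbb E\max_lZ_l\le\max_l\mathbb EZ_l+b\sqrt{(n\log M)/2}$.

**(T4)** *Maurey–Pisier theorem* [16]. Let $p$ be the supremum of the types of an infinite-dimensional Banach space. Then, for every $k$, the space contains vectors $a_1,\dots,a_k$ with $\frac12\|c\|_p\le\|\sum_jc_ja_j\|\le\|c\|_p$ for all $c\in\mathbb R^k$.

The idea of the upper bound is that only about $Nh$ sample points have $|g_j(x,\xi_i)|\le h$, and contraction should be applied to these points alone. They depend on $x$, so we approximate their index set by members of small families.

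### 4.1. Auxiliary lemmas

In the first three lemmas, $T\subseteq\mathbb R^N$ is a nonempty deterministic set with

$$\mathbb E\sup_{t\in T}\sum_{i\in I}\varepsilon_it_i\le\tau|I|^{1/p}\qquad\text{for all }I\subseteq[N]. \tag{4.2}$$

The first lemma is a packing estimate of a known kind. Its proof combines the counting argument of [17] with a random choice of coordinates as in [18]; see [19] for recent related bounds.

**Lemma 4.1.** *Let $B\subseteq[N]$, $0<a<b$ and $0<\eta<1$. There is a family $\mathscr D$ of subsets of $B$ with*

$$\log|\mathscr D|\le C\big(1+(b-a)^{-q}\big)\log^2(2/\eta)$$

*such that, for every $t\in T$, some $D\in\mathscr D$ satisfies*

$$|\{i\in B\setminus D:|t_i|\le a\}|+|\{i\in D:|t_i|\ge b\}|\le\eta|B|. \tag{4.3}$$

*Proof of Lemma 4.1.* We may assume $B\neq\emptyset$. For $i\in B$, put $u_i(t)=\min\{1,(|t_i|-a)_+/(b-a)\}$. Say that $u,u'\in[0,1]^B$ *differ at $i$* if $|u_i-u_i'|\ge1/2$. Choose a maximal set $U\subseteq\{u(t):t\in T\}$ whose members pairwise differ at more than $\eta|B|$ indices. It is finite, since it is $1/2$-separated in the maximum norm.

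Let $\mathscr D$ consist of the sets $\{i\in B:u_i\le1/2\}$ with $u\in U$. Every $u(t)$ differs from some $u\in U$ at no more than $\eta|B|$ indices. For the corresponding $D$, each index counted in (4.3) is one of these. It remains to bound $M:=|U|$, and we may assume $M\ge2$.

Draw $n=\lceil16\eta^{-1}\log M\rceil$ indices independently and uniformly from $B$. By the Chernoff bound, a given pair in $U$ differs at fewer than $\eta n/2$ draws with probability at most $e^{-\eta n/8}\le M^{-2}$. Hence we can fix draws for which every pair differs at least $\eta n/2$ times. Let $I_0$ be the set of drawn indices.

Let $I\subseteq I_0$ and $c\in\{0,\frac14,\frac12\}^I$. Say that $U'\subseteq U$ *shatters* $(I,c)$ if, for each $J\subseteq I$, some $u\in U'$ has $u_i\ge c_i+\frac14$ on $J$ and $u_i\le c_i$ on $I\setminus J$. In this case, (T2) and (4.2) give

$$\frac{|I|}8\le\mathbb E\sup_{u\in U}\sum_{i\in I}\varepsilon_i\Big(u_i-c_i-\frac18\Big)\le\frac{\tau|I|^{1/p}}{b-a}.$$

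Thus $|I|\le\kappa:=\lceil(8\tau/(b-a))^q\rceil$.

Let $s(U')$ be the number of $(I,c)$ shattered by $U'$, including $I=\emptyset$. Put $\lambda=\log(18/\eta)$. We claim that $s(U')\ge|U'|^{(\log2)/\lambda}$ for nonempty $U'$. This is clear for singletons.

If $|U'|\ge2$, form at least $|U'|/3$ disjoint pairs in $U'$. By averaging, at least $\eta|U'|/6$ of them differ at one common $i\in I_0$. Each such pair has one member with $u_i\le c_*$ and one with $u_i\ge c_*+\frac14$, for some $c_*\in\{0,\frac14,\frac12\}$. Hence, for one value of $c_*$, the disjoint sets

$$U_-=\{u\in U':u_i\le c_*\},\qquad U_+=\{u\in U':u_i\ge c_*+\tfrac14\}$$

both have at least $e^{-\lambda}|U'|$ elements.

Suppose that both sets shatter $(I,c)$. Then $i\notin I$, since otherwise $c_i+\frac14\le c_*$ and $c_*+\frac14\le c_i$. The extension of $(I,c)$ by $(i,c_*)$ is therefore shattered by $U'$, and by neither $U_-$ nor $U_+$. It follows that $s(U')\ge s(U_-)+s(U_+)$, and the claim follows by induction.

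If $n<\kappa$, then $\log M\le\kappa$. Otherwise,

$$M^{(\log2)/\lambda}\le\sum_{l\le\kappa}\binom nl3^l\le\Big(\frac{3en}\kappa\Big)^\kappa .$$

Since $n\le e^\lambda\log M$, the number $y=(\log M)/\kappa$ satisfies $y\log2\le\lambda(\lambda+\log(3ey))$. Using $\log y\le\sqrt y$, we obtain $y\le C\lambda^2$. □

In the next two lemmas, we also assume that $0<\gamma\le1$, $S\ge N$, and

$$|\{i:|t_i|\le r\}|\le Sr\qquad\text{for all }t\in T\text{ and }r\ge\gamma. \tag{4.4}$$

A single application of Lemma 4.1 would cost a power of $\log(1/\gamma)$. We avoid this by passing through all scales between $1$ and $\gamma$.

**Lemma 4.2.** *Let $r_k=1+1/(k+1)$. For every integer $k\ge0$, there is a family $\mathscr B_k$ of subsets of $[N]$ with $\log|\mathscr B_k|\le C\gamma^{-q}(k+1)^{2q+2}$ such that, for every $t\in T$, some $B\in\mathscr B_k$ satisfies*

$$|\{i\notin B:|t_i|\le r_{k+1}\gamma\}|+|\{i\in B:|t_i|\ge r_k\gamma\}|\le2^{-k}S\gamma . \tag{4.5}$$

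*Proof of Lemma 4.2.* Let $J$ be the least positive integer with $2^J\gamma\ge1$. Put $\eta_l=2^{-k-2l-4}$ and

$$(a_0,b_0)=(r_{k+1}\gamma,r_k\gamma),\qquad(a_l,b_l)=(2^l\gamma,2^{l+1}\gamma)\quad(1\le l<J).$$

Given $t$, start with $B^J=[N]$. For $l=J-1,\dots,0$, let $B^l\subseteq B^{l+1}$ be the set that Lemma 4.1 provides for $t$ with the data $(B^{l+1},a_l,b_l,\eta_l)$. We call the indices counted in (4.3) the errors of step $l$.

We show by downward induction that $|B^l|\le2^{l+2}S\gamma$. For $l=J$, this follows from $S\ge N$. If it holds for $l+1$, then step $l$ has at most $\eta_l|B^{l+1}|\le2^{-k-l-1}S\gamma$ errors. By (4.4), $|B^l|\le Sb_l+S\gamma\le2^{l+2}S\gamma$.

Since $a_0\le a_l$ for all $l$, every index counted in (4.5) for $B=B^0$ is an error of some step. In total there are at most $2^{-k}S\gamma$ errors.

Let $\mathscr B_k$ consist of all sets $B^0$ obtained in this way. The family from which $B^l$ is chosen depends on $t$ only through $B^{l+1}$. Moreover, $b_0-a_0=\gamma/((k+1)(k+2))$, and $b_l-a_l=2^l\gamma<1$ for $1\le l<J$. Therefore

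$$\log|\mathscr B_k|\le C\gamma^{-q}(k+1)^{2q+2}+C\sum_{l\ge1}(2^l\gamma)^{-q}(k+l+1)^2\le C\gamma^{-q}(k+1)^{2q+2}.\qquad\square$$

We call $\psi:\mathbb R\to[-1,1]$ a *bump* if it is $2$-Lipschitz and vanishes outside $[-1,1]$. The following localized contraction inequality is the central estimate.

**Lemma 4.3.** *For every bump $\psi$,*

$$\mathbb E\sup_{t\in T}\Big|\sum_{i=1}^N\varepsilon_i\psi(t_i/\gamma)\Big|\le C\big(S^{1/p}\gamma^{-1/q}+S^{1/2}\gamma^{(1-q)/2}\big).$$

*Proof of Lemma 4.3.* For each $t$ and $k$, choose $B_k(t)\in\mathscr B_k$ satisfying (4.5). Put $D_k(t)=B_k(t)\setminus\bigcup_{l<k}B_l(t)$. We claim that

$$|D_k(t)|\le n_k:=3\cdot2^{-k}S\gamma .$$

For $k=0$, this follows from (4.4), (4.5) and $r_0=2$. Let $k\ge1$ and $i\in D_k(t)$. If $|t_i|\ge r_k\gamma$, then $i$ is counted in (4.5) for $B_k(t)$. Otherwise it is counted in (4.5) for $B_{k-1}(t)$. This proves the claim.

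The family $\mathscr D_k=\{D_k(t):t\in T\}$ satisfies

$$\log|\mathscr D_k|\le\sum_{l\le k}\log|\mathscr B_l|\le C\gamma^{-q}(k+1)^{2q+3}.$$

Once $2^{-k}S\gamma<1$, the set $B_k(t)$ contains all $i$ with $|t_i|\le\gamma$. Hence the disjoint sets $D_k(t)$ cover all indices with $\psi(t_i/\gamma)\ne0$, and

$$\sup_{t\in T}\Big|\sum_{i=1}^N\varepsilon_i\psi(t_i/\gamma)\Big|\le\sum_{k\ge0}\max_{D\in\mathscr D_k}Z_D,\qquad Z_D:=\sup_{t\in T}\Big|\sum_{i\in D}\varepsilon_i\psi(t_i/\gamma)\Big|.$$

By (4.1), (T2) and (4.2), we have $\mathbb EZ_D\le4\tau|D|^{1/p}/\gamma+|D|^{1/2}\le C|D|^{1/p}/\gamma$. The variable $Z_D$ depends on $|D|$ signs, each of which changes it by at most $2$. By (T3),

$$\mathbb E\max_{D\in\mathscr D_k}Z_D\le Cn_k^{1/p}/\gamma+C\big(n_k\gamma^{-q}(k+1)^{2q+3}\big)^{1/2}.$$

Summation over $k$ completes the proof. □

We now return to the random sample. Put $\bar h:=N^{-1/(q+1)}$ and $\chi(s):=\max\{-1,\min\{s,1\}\}$.

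**Lemma 4.4.** *Assume (A1) and (A2), and let $j\le m$. There is a random variable $S_j$ with $\mathbb ES_j\le CN$ such that*

$$|\{i\le N:|g_j(x,\xi_i)|\le r\}|\le S_jr\qquad\text{for all }x\in\mathscr X,\ r\ge\bar h. \tag{4.6}$$

*Moreover, for all $\gamma\ge\bar h$,*

$$R_j(\gamma):=\mathbb E\sup_{x\in\mathscr X}\frac1N\sum_{i=1}^N\varepsilon_i\,\chi\Big(\frac{g_j(x,\xi_i)}\gamma\Big)\le C(N\gamma)^{-1/q}. \tag{4.7}$$

*Proof of Lemma 4.4.* The bump $\psi_0(s)=\min\{1,2(1-|s|)_+\}$ equals one on $[-\frac12,\frac12]$. Let $\Gamma=\{1,\frac12,\frac14,\dots\}\cap[\bar h,1]$, and define

$$W(\gamma)=\sup_x\sum_{i=1}^N\psi_0\big(g_j(x,\xi_i)/\gamma\big),\qquad S_j=2N+4\max_{\gamma\in\Gamma}\frac{W(\gamma)}\gamma .$$

For $r>1/2$, (4.6) is trivial. For $\bar h\le r\le1/2$, choose $\gamma\in\Gamma$ with $2r\le\gamma<4r$. The count in (4.6) is then at most $W(\gamma)\le S_jr$.

For every realization of the sample, the set $T=\{(g_j(x,\xi_i))_{i\le N}:x\in\mathscr X\}$ satisfies (4.2) by (A1). It also satisfies (4.4) with $S=S_j$ for each $\gamma\in[\bar h,1]$. Put $s=\mathbb ES_j/N$, which is finite because $W(\gamma)\le N$. Lemma 4.3 and Jensen's inequality give, for every bump $\psi$ and $\gamma\in[\bar h,1]$,

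$$\mathbb E\sup_x\Big|\frac1N\sum_i\varepsilon_i\psi\Big(\frac{g_j(x,\xi_i)}\gamma\Big)\Big|\le Cs^{1/p}(N\gamma)^{-1/q}+Cs^{1/2}(N\gamma^{q-1})^{-1/2}\le Cs^{1/p}(N\gamma)^{-1/q}. \tag{4.8}$$

The last step uses $s\ge1$, $p\le2$, $N\gamma^{q+1}\ge1$ and the identity

$$(N\gamma^{q-1})^{-1/2}=(N\gamma)^{-1/q}(N\gamma^{q+1})^{-(q-2)/(2q)}.$$

By (A2), $\mathbb E\psi_0(g_j(x,\xi)/\gamma)\le L\gamma$. Thus $W(\gamma)$ is at most $NL\gamma$ plus the supremum of the absolute centered sums. We bound the maximum over $\Gamma$ of the resulting deviation terms by their sum, and apply (T1) and (4.8). This gives

$$s\le2+4L+Cs^{1/p}\sum_{\gamma\in\Gamma}(N\gamma^{q+1})^{-1/q}\le C(1+s^{1/p}),$$

because the sum is geometric and its largest term is at most one. As $p>1$, we conclude that $s\le C$.

For $\gamma>1/2$, (T2) and (A1) give $R_j(\gamma)\le\tau N^{-1/q}/\gamma\le2\tau(N\gamma)^{-1/q}$. For $\bar h\le\gamma\le1/2$, apply (4.8) at scale $2\gamma$ to the bump $u\mapsto\chi(2u)-\chi(u)$. We obtain

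$$R_j(\gamma)\le R_j(2\gamma)+C(N\gamma)^{-1/q}.$$

Iterating until the scale exceeds $1/2$ and summing the geometric series yields (4.7). □

### 4.2. Proof of the Main Results

*Proof of Theorem 3.1.* For $h>0$, Fubini's theorem gives $\mathbb E\varphi_{N,h}(x)=\int K(u)F_x(-hu)\,du$. By (A2) and (A3), $\int K(u)Q_x(-hu)\,du=Q_x(0)=\varphi(x)$. Hence

$$\sup_x|\mathbb E\varphi_{N,h}(x)-\varphi(x)|\le Ch^\beta. \tag{4.9}$$

First let $\bar h\le h\le1$. Define $\Lambda(s)=\sum_{l\ge0}2^{-l}\chi(2^{-l}s)$. This function is Lipschitz, and almost everywhere

$$\Lambda'(s)=\sum_{l\ge0:\ 2^l>|s|}4^{-l}\ge\tfrac14(1+|s|)^{-2}.$$

If $u$ lies in exactly one of the orthants $\{u\le-y\}$ and $\{u\le-y'\}$, then some $u_j$ lies between $-y_j$ and $-y_j'$. The marginal bound in (A3) therefore implies

$$|\Psi(y)-\Psi(y')|\le4C_K\sum_{j\le m}|\Lambda(y_j)-\Lambda(y_j')|.$$

Also $|\Psi|\le\|K\|_{L^1}$. Applying (T1), (4.1), (T2) and (4.7) in turn, we obtain

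$$\mathbb E\sup_x|\varphi_{N,h}(x)-\mathbb E\varphi_{N,h}(x)|\le CN^{-1/2}+C\sum_{j\le m}\sum_{l\ge0}2^{-l}R_j(2^lh)\le C(Nh)^{-1/q}.$$

Since $(N\bar h)^{-1/q}=\bar h$, this and (4.9) prove the bound for $h\ge\bar h$. In particular, $\mathbb E\Delta_{N,\bar h}\le C\bar h$.

Now let $0<h\le\bar h$. Since $\Psi(y/h)=\int K(u)\mathbf 1\{y\le-hu\}\,du$, we have

$$|\Psi(y/h)-\mathbf 1\{y\le0\}|\le\int|K(u)|\sum_{j\le m}\mathbf 1\big\{|y_j|\le\bar h(1+|u|)\big\}\,du .$$

By (4.6), $\sup_x|\varphi_{N,h}(x)-\varphi_{N,0}(x)|\le C\bar h\sum_jS_j/N$. Using this for both $h$ and $\bar h$ gives

$$\Delta_{N,h}\le\Delta_{N,\bar h}+C\bar h\sum_{j\le m}S_j/N\qquad(0\le h\le\bar h).$$

By Lemma 4.4, the right-hand side has expectation at most $C\bar h$.

Finally, replacing one sample point changes $\Delta_{N,h}$ by at most $2\|K\|_{L^1}/N$. The deviation bound follows from (T3) and Markov's inequality. □

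*Proof of Theorem 3.2.* Write $\Delta=\Delta_{N,h_N}$. Theorem 3.1 gives $\mathbb E\Delta\le C\delta_N$. We have $\sqrt{(\log N)/N}=o(\delta_N)$. Hence the deviation bound with $u=2\log N$ and the Borel–Cantelli lemma show that, almost surely, $\Delta\le C\delta_N$ for all large $N$.

(i) The inclusions $\{\varphi\ge\alpha+\Delta\}\subseteq\{\varphi_{N,h_N}\ge\alpha\}\subseteq\{\varphi\ge\alpha-\Delta\}$ imply

$$v(\alpha-\Delta)\le v_{N,h_N}\le v(\alpha+\Delta).$$

A $\delta_N$-solution satisfies $\varphi(x_N)\ge\alpha-\Delta-\delta_N$, and therefore

$$v(\alpha-\Delta-\delta_N)\le f(x_N)\le v(\alpha+\Delta)+\delta_N .$$

If $\Delta+\delta_N\le1/L$, then (A4) shows that $v_{N,h_N}$ is finite and

$$|v_{N,h_N}-v(\alpha)|+|f(x_N)-v(\alpha)|+(\alpha-\varphi(x_N))_+\le C(\Delta+\delta_N). \tag{4.10}$$

This proves the estimate.

Suppose that $x_N\to x$ along a subsequence. If $g(x_N,z)\le0$ infinitely often along it, then $g(x,z)\le0$. Fatou's lemma along this subsequence gives $\varphi(x)\ge\limsup\varphi(x_N)\ge\alpha$. Moreover, $x\in\mathscr X$ and $f(x)\le\liminf f(x_N)=v(\alpha)$. Hence $x$ solves $(\mathrm P_\infty)$.

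(ii) Here $\mathscr X$ is weakly sequentially compact, and $f$ and the $g_j(\cdot,z)$ are weakly lower semicontinuous. The preceding argument therefore applies to weak limits. If $x^*$ is unique, then $x_N$ and $(x_N+x^*)/2$ converge weakly to $x^*$. Consequently,

$$\limsup_N\Big[\tfrac12f(x_N)+\tfrac12f(x^*)-f\big(\tfrac12(x_N+x^*)\big)\Big]\le0,$$

and uniform convexity gives $\|x_N-x^*\|\to0$.

(iii) Enumerate a countable dense subset of $\mathscr X$, and consider its points with $\varphi_{N,h_N}>\alpha-\delta_N$. Choose the first one whose objective value is less than $\delta_N$ above the infimum over these points. If there are no such points, choose a fixed point of $\mathscr X$. This rule is measurable. By continuity, it gives a $\delta_N$-solution whenever $(\mathrm P_{N,h_N})$ is feasible.

For any choice as in the statement, (4.10) applies if $\Delta+\delta_N\le1/L$. Otherwise,

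$$\operatorname{err}(x_N)\le1+\sup f-\inf f\le(1+\sup f-\inf f)\,L(\Delta+\delta_N).$$

Taking expectations completes the proof. □

The proof of the last theorem hides random signs in coordinates that the sample does not visit, a device known from learning theory [20]. Here the perturbations must also preserve (A2) at every decision.

*Proof of Theorem 3.3.* **Step 1: the optimization problem.** Put $c_0=\min\{\alpha,1-\alpha\}/2\le1/4$. Fix a $C^\infty$ distribution function $F$ with compactly supported density such that $F(z)=\alpha+c_0z$ on $[-1,1]$. Fix a $C^\infty$ distribution function $G$ whose density is even, bounded by one, supported in $[-1,1]$, and equal to one on $[-\frac14,\frac14]$. Let $\theta=1/(48\max\{1,\|G''\|_\infty\})$.

Choose $e\in\mathscr V$ and $f\in\mathscr V^*$ with $\|e\|=\|f\|=f(e)=1$, and set

$$\mathscr X=\{te+x':\ |t|\le1,\ f(x')=0,\ \|x'\|\le1\}.$$

The hyperplane $\{a\in\mathscr V^*:\langle a,e\rangle=0\}$ has the same types as $\mathscr V^*$. By (T4), for each $k$ it contains $a_{k,1},\dots,a_{k,k}$ with

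$$\tfrac\theta2\|c\|_p\le\Big\|\sum_jc_ja_{k,j}\Big\|\le\theta\|c\|_p\qquad(c\in\mathbb R^k).$$

For given $k$, we attach to $x$ the coordinates $t=f(x)$ and $y=(\langle a_{k,j},x\rangle)_{j\le k}$. The upper estimate gives $\|y\|_q\le\theta$ on $\mathscr X$.

Conversely, the image of the unit ball of $\mathscr V$ under $x\mapsto y$ is convex, and its support function is at least $\frac\theta2\|\cdot\|_p$. It therefore contains the $\ell_q$-ball of radius $\theta/3$. The projection $x\mapsto x-f(x)e$ has norm at most $2$ and preserves $y$. Hence

$$\text{every }(t,y)\text{ with }|t|\le1\text{ and }\|y\|_q\le\theta/6\text{ arises from some }x\in\mathscr X. \tag{4.11}$$

Assign disjoint unit intervals in $\mathbb R$ to the label $0$ and to all labels $(k,j,\pm)$. Let $a(\cdot)$ equal $\pm a_{k,j}$ on the interval labelled $(k,j,\pm)$, and zero elsewhere. For $\xi=(\xi',\xi'')\in\mathbb R^2$, define

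$$g(x,\xi)=\xi''-f(x)-\langle a(\xi'),x\rangle .$$

This is of the form (3.1), and $\varphi(te+x')$ is nondecreasing in $t$ under every law.

We record a criterion for (A4). Suppose that, for all admissible $x'$ and $|t|\le1/2$,

$$\partial_t\varphi(te+x')\ge c_0/2,\qquad|\varphi(te+x')-\alpha-c_0t|\le c_0\theta. \tag{4.12}$$

For $|s|\le c_0/4$, the least $t$ with $\varphi(te+x')\ge\alpha+s$ then lies in $(-\frac12,\frac12)$ and is $(2/c_0)$-Lipschitz in $s$. Its infimum over $x'$ is $v(\alpha+s)$. Thus (A4) holds for every $L\ge4/c_0$.

**Step 2: a family of laws.** Put

$$k=\big\lceil576\,N^{q\beta/(q\beta+1)}\big\rceil,\qquad b=k^{-1/(q\beta)},\qquad\delta=\theta k^{-1/q}=\theta b^\beta,\qquad w=c_0b .$$

For $q=\infty$, this means $k=576N$, $b=1$ and $\delta=\theta$. In all cases $b\le1$, $\delta/b\le\theta$ and $Nw/k\le1/576$. Hölder's inequality gives

$$\frac1k\sum_{j\in I}|y_j|\le\delta\Big(\frac{|I|}k\Big)^{1/p}\le\delta\Big(\frac{|I|}k\Big)^{1/2}\qquad(I\subseteq[k],\ x\in\mathscr X). \tag{4.13}$$

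For $\sigma\in\{-1,1\}^k$, define $P_\sigma$ as the following mixture.

- With probability $w$, draw $J$ uniformly from $[k]$ and $\xi'$ uniformly from the interval $(k,J,\sigma_J)$. Independently, draw $\xi''$ with distribution function $G(\cdot/b)$.
- With probability $1-w$, draw $\xi'$ uniformly from the interval labelled $0$. Independently, draw $\xi''$ with density $(F'(z)-c_0G'(z/b))/(1-w)$.

The last expression is nonnegative and integrates to one. The law $P_\sigma$ is absolutely continuous, and $\xi''$ has distribution function $F$. Therefore

$$F_x(z)=F(z+t)+H_\sigma(z+t,y),\qquad H_\sigma(u,y):=\frac wk\sum_{j=1}^k\Big[G\Big(\frac{u+\sigma_jy_j}b\Big)-G\Big(\frac ub\Big)\Big].$$

By the mean value theorem and (4.13),

$$|\partial_u^lH_\sigma(u,y)|\le c_0\delta\, b^{-l}\|G^{(l+1)}\|_\infty=c_0\theta\, b^{\beta-l}\|G^{(l+1)}\|_\infty\qquad(l\ge0). \tag{4.14}$$

The cases $l=0,1$ give $|H_\sigma|\le c_0\delta$, the criterion (4.12), and $F_x'\le\|F'\|_\infty+c_0$.

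Let $n=\lceil\beta\rceil-1$. By the cases $l=n$ and $l=n+1$, the increment of $\partial_u^nH_\sigma$ over a distance $r$ is at most a constant times

$$\min\{b^{\beta-n},\,b^{\beta-n-1}r\}\le r^{\beta-n}.$$

Hence (A2) holds, with $Q_x$ the Taylor polynomial of degree $n$ of $F_x$ at zero. We conclude that $P_\sigma\in\mathscr P$ for an $L$ that depends only on $\alpha$ and $\beta$.

**Step 3: proof of (i).** By (4.11), some decision has coordinates $t=-\delta/6$ and $y=\delta\sigma/6$. Since $\delta/(6b)\le1/4$, it has $H_\sigma(t,y)=c_0\delta/6$, and thus $\varphi=\alpha$. So $v(\alpha)\le-\delta/6$ under $P_\sigma$. For every $x\in\mathscr X$, it follows that

$$\operatorname{err}(x)\ge(t+\delta/6)_++\big(-c_0t-H_\sigma(t,y)\big)_+\ge c_0\delta/6-H_\sigma(t,y). \tag{4.15}$$

The first inequality also gives $\operatorname{err}(x)\ge c_0\delta$ if $|t|\ge2\delta$.

Now draw $\sigma$ uniformly and then sample from $P_\sigma$. Let $I\subseteq[k]$ be the set of values of $J$ that occur in the sample, so that $\mathbb E|I|\le Nw$. Given the sample, the coordinates $(t,y)$ of $\hat x$ are fixed, and the signs $\sigma_j$ with $j\notin I$ are still uniform.

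Suppose that $|t|<2\delta$. Since $G'$ is even,

$$\Big|\frac{G(u+s)+G(u-s)}2-G(u)\Big|=\frac12\Big|\int_0^s\big(G'(r+u)-G'(r-u)\big)\,dr\Big|\le|s|\,|u|\,\|G''\|_\infty .$$

Apply this with $u=t/b$ and $s=y_j/b$, noting that $|u|\le2\theta$. For $j\notin I$, the $j$-th bracket in $H_\sigma(t,y)$ then has conditional expectation at most $|y_j|/(24b)$. For $j\in I$, the bracket is at most $|y_j|/b$. By (4.13) and (4.15),

$$\mathbb E\big[\operatorname{err}(\hat x)\mid\xi_1,\dots,\xi_N\big]\ge c_0\delta\Big(\frac16-\frac1{24}-\Big(\frac{|I|}k\Big)^{1/2}\Big).$$

This inequality also holds if $|t|\ge2\delta$. Since $\mathbb E(|I|/k)^{1/2}\le(Nw/k)^{1/2}\le1/24$, the average over $\sigma$ of the expected error is at least $c_0\delta/12$. Finally, $\delta\ge\theta\,577^{-1/2}N^{-\beta/(q\beta+1)}$, which proves (i).

**Step 4: proof of (ii).** Now take $k=N$. Under $P_N$, let $J$ be uniform on $[k]$, let $\xi'$ be uniform on the interval $(k,J,+)$, and let $\xi''$ be independent with distribution function $F$. Then $F_x(z)=k^{-1}\sum_jF(z+t+y_j)$, so (A2) holds after enlarging $L$ independently of $N$. For $|t|\le1/2$, we have

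$$\varphi(x)=\alpha+c_0t+\frac{c_0}k\sum_jy_j,\qquad\Big|\frac1k\sum_jy_j\Big|\le\theta N^{-1/q}. \tag{4.16}$$

Thus (4.12) holds, and $P_N\in\mathscr P$.

Let $r=(\theta/12)N^{-1/(q+1)}$ and $I=\{i\le N:|\xi_i''|\le r\}$. We have $\mathbb E|I|\le Nr/2$, $\mathbb P(\xi''\le r)=\alpha+c_0r$ and $r\sqrt N\to\infty$. By Chebyshev's inequality, with probability tending to one,

$$|I|\le Nr\qquad\text{and}\qquad|\{i\le N:\xi_i''\le r\}|\ge\alpha N .$$

On this event, put $t=-r$. Put $y_j=2r$ for $j\in\{J_i:i\in I\}$ and $y_j=0$ otherwise, where $J_i$ is the value of $J$ for the $i$-th sample point. Then $\|y\|_q\le2r(Nr)^{1/q}\le\theta/6$, so (4.11) provides a decision $x$ with these coordinates. It satisfies $g(x,\xi_i)=\xi_i''+r-y_{J_i}\le0$ whenever $\xi_i''\le r$. Hence $(\mathrm P_{N,0})$ is feasible and $v_{N,0}\le-r$.

Every $(r/2)$-solution therefore has $t\le-r/2$. By monotonicity in $t$ and (4.16), its true probability is at most

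$$\alpha-c_0r/2+c_0\theta N^{-1/q}\le\alpha-c_0r/4$$

for large $N$. This proves (ii) for every $c\le c_0\theta/48$. □

## 5. Conclusions

Under a Rademacher type condition, smoothness of the distribution functions and calmness of the optimal value, a kernel of suitable order with bandwidth $N^{-1/(q\beta+1)}$ gives optimality gap and constraint violation $O(N^{-\beta/(q\beta+1)})$. For affine constraints with bounded coefficients on bounded sets in an infinite-dimensional separable space, the worst-case exponent is determined by $\beta$ and by the types of the dual space. If $\beta>1$ and the dual has nontrivial type, smoothing improves the worst-case rate of the SAA by a power of $N$. If the dual has no nontrivial type, no rule converges uniformly over the class of laws in Theorem 3.3.

Our bandwidth is deterministic and uses $q$ and $\beta$, and we have not tracked how the constants depend on $m$. We also make no claim about optimal rates for the distance $\|x_N-x^*\|$. Data-driven bandwidths and infinite systems of constraints, as they arise from pointwise state constraints, are natural next steps.
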